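# STOCHASTIC FISTA FOR GIBBS MODELS: HOW MANY SEQUENTIAL MCMC STEPS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When FISTA is applied to a likelihood with an intractable normalizing constant, each iteration waits for a Markov chain Monte Carlo (MCMC) sampler to mix. Parallel chains do not shorten this wait. Consider an exponential family with an $L$-Lipschitz gradient, a convex penalty with a domain of diameter $R$, and a sampler that contracts relative entropy at rate $1/\tau$. Precision $\delta$ then costs about $\tau\sqrt{LR^2/\delta}$ successive transitions. We show that feeding the proximal step back into the sampler after every transition replaces $L$ by a one-step constant $V$ of the sampler, which can be as small as $L/\tau$. For bounded statistics and positive reversible samplers, the total Monte Carlo cost remains of order $\delta^{-2}$, up to logarithms. We then prove that, in high dimension, order $\tau\sqrt{VR^2/\delta}$ transitions are necessary for every method that sees only approximate means of the sufficient statistic, even with parallel populations of chains. The lower bound holds at every scale for time-varying samplers, and for time-homogeneous samplers when $VR^2$ is large.

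***Index Terms***— Computational Statistics, Markov chain Monte Carlo, Nesterov acceleration, entropy contraction, oracle complexity.

## 1. INTRODUCTION

Penalized likelihood inference in a Gibbs model leads to the problem

$$\mathrm{argmin}_{\theta\in\Theta}\,\big(f(\theta)+g(\theta)\big),\tag{1}$$

under the following conditions.

**A1** *$g:\mathbb R^d\to[0,+\infty]$ is convex and lower semi-continuous. Its domain $\Theta$ is non-empty, with diameter at most $R$.*

**A2** *$\mu$ is a probability measure on a standard Borel space $\mathsf X$, $S:\mathsf X\to\mathbb R^d$ is measurable, and $f(\theta)=\log\int e^{\langle\theta,S\rangle}\mathrm d\mu$ is finite on $\mathbb R^d$.*

Here $S$ is the sufficient statistic minus its observed average, so $f$ is the normalized negative log-likelihood up to a constant. Set $\mathrm d\pi_\theta:=e^{\langle\theta,S\rangle-f(\theta)}\mathrm d\mu$ and $\rho S:=\int S\,\mathrm d\rho$, so that $\nabla f(\theta)=\pi_\theta S$. We write $\theta_\star$ for a solution of (1), $F:=f+g-\min(f+g)$, and $L:=\sup_\Theta\|\nabla^2f\|$.

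Fort, Risser, Atchadé and Moulines [1] analyzed FISTA [2] with an MCMC estimate of the gradient (P-FISTA). They showed that it reaches precision $\delta$ in $O(\delta^{-1/2})$ iterations. It uses about $\delta^{-2}$ draws, however, as does the unaccelerated method of [3]. The benefit of acceleration should therefore be sought in the part of the simulation that cannot be run in parallel.

We count *rounds*, where in one round each chain makes one transition. If the sampler equilibrates on a time scale $\tau$, P-FISTA with parallel chains takes about $\tau\sqrt{LR^2/\delta}$ rounds. We ask whether this product is necessary.

Theorem 1 shows that $L$, which measures the response of the model at equilibrium, can be replaced by a constant $V$, which measures the response of the sampler in one transition. Theorem 2 shows that the resulting bound is optimal among first-order methods, up to a logarithm and in the sense made precise in Section 4. Both results concern samplers satisfying assumption A3 below.

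## 2. MIXING AND SPEED OF A SAMPLER

For $\theta\in\Theta$, let $P_\theta$ be a Markov kernel with invariant distribution $\pi_\theta$. The relative entropy dissipated in one transition is

$$\mathcal D_\theta(\rho):=\mathrm{KL}(\rho\|\pi_\theta)-\mathrm{KL}(\rho P_\theta\|\pi_\theta).$$

**A3** *There exist $\tau\ge1$ and $V>0$ such that, for all $\theta\in\Theta$ and all $\rho$ with $\mathrm{KL}(\rho\|\pi_\theta)<\infty$,*

*a) $\mathrm{KL}(\rho\|\pi_\theta)\le\tau\,\mathcal D_\theta(\rho)$;*

*b) $\|\rho P_\theta S-\rho S\|^2\le2V\,\mathcal D_\theta(\rho)$.*

Condition a) is uniform entropy contraction. Condition b) is a speed limit of the kind used in stochastic thermodynamics [4]. It follows from a bound on the jumps of the chain.

**A4** *$\|S\|\le B$. Each $P_\theta$ is reversible with non-negative spectrum, and $\int\langle v,S(x')-S(x)\rangle^2P_\theta(x,\mathrm dx')\le V$ for all $x$ and all unit vectors $v$.*

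**Lemma 1** *A4 implies A3b).*

*Proof.* Drop the index $\theta$ and let $h=\mathrm d\rho/\mathrm d\pi$, so that $\rho P$ has density $Ph$. Let $\mathcal E$ be the Dirichlet form of $P$. Following Miclo [5], apply $\mathrm{Ent}(h)\ge\mathrm{Var}(\sqrt h)$ under each $P(x,\cdot)$:

$$\mathcal D(\rho)=\int\mathrm{Ent}_{P(x,\cdot)}(h)\,\pi(\mathrm dx)\ge\langle\sqrt h,(I-P^2)\sqrt h\rangle_\pi\ge\mathcal E(\sqrt h,\sqrt h).$$

For $\psi=\langle v,S\rangle$ with $\|v\|=1$, we have $\rho P\psi-\rho\psi=-\mathcal E(h,\psi)$. Factor $h(x')-h(x)$ as a difference of squares and apply the Cauchy–Schwarz inequality:

$$\mathcal E(h,\psi)^2\le\mathcal E(\sqrt h,\sqrt h)\iint\big(h(x)+h(x')\big)\big(\psi(x')-\psi(x)\big)^2\pi(\mathrm dx)P(x,\mathrm dx').$$

By reversibility, the double integral is at most $2V$. ∎

A first example is the binary graphical model of [1]. The state space is $\{0,1\}^p$ and the statistics are $x_i$ and $\mathbb 1_{x_i=x_j}$. A flip at site $i$ changes $p$ statistics by $\pm1$, so the squared change in $\langle v,S\rangle$ is at most $p(v_i^2+\sum_{j\ne i}v_{ij}^2)$. Averaging over $i$ shows that the random-scan Gibbs sampler satisfies A4 with $V=2$, for all $p$ and $\theta$.

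In contrast, $L$ can grow with $p$. Suppose that $\Theta$ contains the parameter of i.i.d. Bernoulli($\alpha$) spins. Projecting $\sum_{i<j}\mathbb 1_{x_i=x_j}$ on linear functions gives

$$L\ge2(p-1)(2\alpha-1)^2\alpha(1-\alpha).$$

Condition A3a) holds with $\tau=O_c(p)$ if, throughout $\Theta$, the spectrum of the interaction matrix $(\theta_{ij}/2)$ lies in an interval of length $c<1$; see [6, 7].

The second example is Gaussian. It will also serve for the lower bound.

**Lemma 2** *Let $\Lambda$ be symmetric with $I/\tau\preceq\Lambda\prec I$, let $0<\sigma\le1$, and let $\xi\sim\mathcal N(0,I)$. The transition*

$$x'=x-\Lambda(x-c)+\sigma(2\Lambda-\Lambda^2)^{1/2}\xi\tag{2}$$

*is reversible for $\mathcal N(c,\sigma^2I)$ and contracts relative entropy by the factor $(1-1/\tau)^2$. The squared displacement of the mean is at most $2\|\Lambda\|$ times the dissipated entropy.*

*Proof.* The kernel is the time-one map of a reversible Ornstein–Uhlenbeck process with drift matrix $-\log(I-\Lambda)$. The contraction follows from the Gaussian log-Sobolev inequality [8].

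If $\rho$ has mean $c+z$, its relative entropy is $\|z\|^2/(2\sigma^2)$ plus the relative entropy of the centered law with respect to $\mathcal N(0,\sigma^2I)$. The second term does not increase. The mean moves by $-\Lambda z$, and the first term decreases by at least $\langle z,\Lambda z\rangle/2\ge\|\Lambda z\|^2/(2\|\Lambda\|)$. ∎

Given a matrix $A$ and a point $\theta_\star\in\Theta$, take $g=0$ on $\Theta$, $\mu=\mathcal N(-A\theta_\star,I)$ and $S(x)=A^\top x$. Then

$$\pi_\theta=\mathcal N(c_\theta,I),\qquad c_\theta:=A(\theta-\theta_\star),\qquad F(\theta)=\tfrac12\|c_\theta\|^2.\tag{3}$$

Here $L=\|A\|^2$. The kernel (2) with $c=c_\theta$ and $\sigma=1$ satisfies A3 with $V=L\|\Lambda\|$. For $\Lambda=I/\tau$, this gives $V=L/\tau$.

## 3. FISTA WITH FEEDBACK

Let $\mathrm{Prox}_{\gamma,g}(z):=\mathrm{argmin}_u\{g(u)+\|u-z\|^2/(2\gamma)\}$. At an extrapolated point $\vartheta$, P-FISTA runs the kernel $P_\vartheta$ and then takes a proximal step of size at most $1/L$. We instead recompute the proximal step after every transition, and run the sampler at the resulting point.

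Fix an initial law $\nu$, a number of chains $m$, a length $T$ and an accuracy $r>0$. Set

$$\gamma:=\frac1{4V},\qquad a:=1-\frac1{4\tau},\qquad w_n:=\frac{a^{T-1-n}}{4\tau(1-a^T)}\quad(0\le n<T).$$

The weights $w_n$ sum to one. Given $\vartheta$, draw $X_0^1,\dots,X_0^m$ independently from $\nu$. For $n=0,\dots,T-1$, set

$$y_n:=\frac1m\sum_{j=1}^mS(X_n^j),\qquad u_n:=\mathrm{Prox}_{\gamma,g}(\vartheta-\gamma\tilde y_n),\qquad X_{n+1}^j\sim P_{u_n}(X_n^j,\cdot).\tag{4}$$

The $m$ transitions are conditionally independent. The vector $\tilde y_n$ is $y_n$ rounded to the lattice $(2r/\sqrt d)\mathbb Z^d$, so $\|\tilde y_n-y_n\|\le r$. The output is $\mathcal A(\vartheta):=\sum_nw_nu_n$.

We also allow $m=\infty$. In that case $\rho_0=\nu$, $\rho_{n+1}=\rho_nP_{u_n}$ and $y_n=\rho_nS$, and $\tilde y_n$ is *any* vector within $r$ of $y_n$.

The outer loop starts from $\vartheta_0=\theta_0\in\Theta$ and uses $t_k=1+k/2$:

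$$\theta_{k+1}:=\mathcal A(\vartheta_k),\qquad\vartheta_{k+1}:=\theta_{k+1}+\frac{t_k-1}{t_{k+1}}(\theta_{k+1}-\theta_k).\tag{5}$$

Computing $\theta_K$ takes $KT$ rounds. Define

$$C_0:=\mathrm{KL}(\nu\|\pi_{\theta_\star})+\frac{\mathbb E\|y_0-\nabla f(\theta_\star)\|^2}{4V}+16VR^2,\qquad h:=2d\log\Big(5+\frac{5B}r\Big).$$

Terms divided by $m$ are read as zero when $m=\infty$.

**Theorem 1** *Assume A1–A3 and $C_0<\infty$. If $m<\infty$, assume also A4. Then, for all $K\ge1$,*

$$\mathbb E\,F(\theta_K)\le\frac{8VR^2}{(K+1)^2}+K\varepsilon,\qquad\varepsilon:=\frac{C_0}{e^{T/(4\tau)}-1}+\frac{6\tau h}m+\frac{2\tau r^2}V+rR.$$

*In particular, $\mathbb E\,F(\theta_K)\le\delta$ for*

$$K=\Big\lceil4\sqrt{VR^2/\delta}\Big\rceil,\qquad T=\Big\lceil4\tau\log\Big(1+\frac{8KC_0}\delta\Big)\Big\rceil,$$

$$r=\min\Big\{\frac\delta{8KR},\sqrt{\frac{V\delta}{16K\tau}}\Big\},\qquad m\ge\frac{48K\tau h}\delta.$$

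*The same holds if the kernels change from round to round with the same constants.*

No regularity of $\theta\mapsto P_\theta$ is required, and $C_0$ may be replaced by any upper bound. The proof uses the fact that A3 passes to products, even when the chains are dependent.

**Lemma 3** *Assume A3. Let $X=(X^1,\dots,X^m)$ have finite relative entropy $H$ with respect to $\pi_\theta^{\otimes m}$. Let $X'\sim P_\theta^{\otimes m}(X,\cdot)$ have relative entropy $H'$. Then*

$$H\le\tau(H-H'),\qquad\Big\|\frac1m\sum_j\mathbb E\big[S(X'^j)-S(X^j)\big]\Big\|^2\le\frac{2V(H-H')}m.$$

*Proof.* Update the coordinates one at a time. Let $\rho_j$ be the conditional law of $X^j$ given $(X'^i)_{i<j}$ and $(X^i)_{i>j}$. The chain rule gives $H-H'=\sum_j\mathbb E\,\mathcal D_\theta(\rho_j)$.

By convexity, $\mathbb E\,\mathrm{KL}(\rho_j\|\pi_\theta)$ is at least the same quantity with conditioning on $(X^i)_{i>j}$ only. These smaller quantities sum to $H$, so A3a) gives the first claim. The second follows from A3b) and Jensen's inequality. ∎

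*Proof of Theorem 1.* Fix $\vartheta$ with $\|\vartheta-\theta_\star\|\le2R$; every $\vartheta_k$ satisfies this bound. Put $G:=g+\|\cdot-\vartheta\|^2/(2\gamma)$ and $\Psi:=f+G$. We first prove that, for every fixed $u\in\Theta$,

$$\mathbb E\Big[\Psi(\mathcal A(\vartheta))+\frac{\|u-\mathcal A(\vartheta)\|^2}{2\gamma}\Big]\le\Psi(u)+\varepsilon.\tag{6}$$

*Step 1: entropy balance.* Suppose $m<\infty$. The parameter $u_n$ depends on the chains, so we condition on it and account for the information it carries.

Let $b_n:=m^{-1}\sum_j(P_{u_n}S-S)(X_n^j)$, and let $\tilde b_n$ be its rounding to the same lattice. The variable $W_n:=(\tilde y_n,\tilde b_n)$ is a function of $X_n$ and determines $u_n$. Both $y_n$ and $b_n$ have norm at most $2B$. A ball of radius $s$ has volume at most $(2\pi es^2/d)^{d/2}$, so counting lattice cells shows that $W_n$ takes at most $e^h$ values.

Define

$$J_n:=\tfrac1m\mathrm{KL}\big(\mathrm{Law}(X_n)\|\mu^{\otimes m}\big),\qquad D_n:=\tfrac1m\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X_n|W_n)\|\pi_{u_n}^{\otimes m}\big).$$

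Let $D_n'$ be $D_n$ with $X_{n+1}$ in place of $X_n$. Set $Q_n:=D_n-D_n'$ and $\Delta_n:=y_{n+1}-y_n$. With $I$ denoting mutual information,

$$D_n=J_n+\tfrac1mI(X_n;W_n)+\mathbb E\big[f(u_n)-\langle u_n,y_n\rangle\big],\tag{7}$$

and the analogous identity holds for $D_n'$. Both mutual informations lie in $[0,h]$, so

$$Q_n\le J_n-J_{n+1}+h/m+\mathbb E\langle u_n,\Delta_n\rangle.\tag{8}$$

Lemma 3, applied conditionally on $W_n$, gives $D_n\le\tau Q_n$ and $\mathbb E\|\mathbb E[b_n|W_n]\|^2\le2VQ_n$. Also,

$$\mathbb E\|b_n-\mathbb E[b_n|W_n]\|^2\le\mathbb E\|b_n-\tilde b_n\|^2\le r^2.$$

Given $X_n$, the vector $\Delta_n-b_n$ is an average of $m$ independent centered vectors, each with second moment at most $dV$. Therefore

$$D_n\le\tau Q_n,\qquad\mathbb E\|\Delta_n\|^2\le2VQ_n+r^2+dV/m.\tag{9}$$

For $m=\infty$, take $J_n=\mathrm{KL}(\rho_n\|\mu)$, $D_n=\mathrm{KL}(\rho_n\|\pi_{u_n})$ and $Q_n=\mathcal D_{u_n}(\rho_n)$. Then (7)–(9) hold directly, and the rest of the proof is unchanged.

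*Step 2: a dual potential.* Let $\varphi(y):=\min_u\{\langle y,u\rangle+G(u)\}$. This function is concave, and its gradient $\mathrm{Prox}_{\gamma,g}(\vartheta-\gamma y)$ is $\gamma$-Lipschitz. Since $u_n=\nabla\varphi(\tilde y_n)$, we have $\|u_n-\nabla\varphi(y_n)\|\le\gamma r$. It follows that

$$\langle u_n,\Delta_n\rangle\le\varphi(y_{n+1})-\varphi(y_n)+\gamma\|\Delta_n\|^2+\gamma r^2/2,\tag{10}$$

$$\langle u_n,y_n\rangle+G(u_n)=\varphi(\tilde y_n)+\langle u_n,y_n-\tilde y_n\rangle\le\varphi(y_n)+\gamma r^2/2.\tag{11}$$

Define

$$e_n:=J_n-\mathbb E\varphi(y_n)+\min\Psi,\qquad\Gamma_n:=J_n-\mathbb E\varphi(y_n)+\mathbb E\Psi(u_n)\ge e_n.$$

Relative entropy with respect to $\pi_u^{\otimes m}$ is non-negative, so $J_n\ge\mathbb E\langle u,y_n\rangle-f(u)$. Hence, for $u\in\Theta$,

$$\Psi(u)+J_n-\mathbb E\varphi(y_n)\ge\mathbb E\big[\langle u,y_n\rangle+G(u)-\varphi(y_n)\big].\tag{12}$$

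The bracket is non-negative, which gives $e_n\ge0$. It is also at least $\langle u-u_n,y_n\rangle+G(u)-G(u_n)$. Since $u_n$ minimizes the $1/\gamma$-strongly convex function $\langle\tilde y_n,\cdot\rangle+G$, this is at least $\|u-u_n\|^2/(2\gamma)-rR$. Thus

$$\mathbb E\Big[\Psi(u_n)+\frac{\|u-u_n\|^2}{2\gamma}\Big]\le\Psi(u)+\Gamma_n+rR.\tag{13}$$

*Step 3: contraction.* Insert (10) and (9) into (8). Because $2\gamma V=1/2$, the feedback uses up at most half of the dissipation:

$$\tfrac12Q_n\le e_n-e_{n+1}+\frac{h+d/4}m+\frac32\gamma r^2.$$

By (7), (11) and (9), $\Gamma_n\le D_n+\gamma r^2/2\le\tau Q_n+\gamma r^2/2$. Consequently,

$$\Gamma_n\le2\tau(e_n-e_{n+1})+\varepsilon_0,\qquad\varepsilon_0:=3\tau h/m+\tau r^2/V.$$

Since $e_n\le\Gamma_n$,

$$\Gamma_n\le2\Gamma_n-e_n\le4\tau(ae_n-e_{n+1})+2\varepsilon_0.$$

Multiplying by $w_n$ and summing, the terms telescope:

$$\sum_nw_n\Gamma_n\le\frac{a^Te_0}{1-a^T}+2\varepsilon_0\le\frac{e_0}{e^{T/(4\tau)}-1}+2\varepsilon_0.\tag{14}$$

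It remains to bound $e_0$. The function $\langle y_0,\cdot\rangle+G$ has the subgradient $\zeta:=y_0-\nabla f(\theta_\star)+(\theta_\star-\vartheta)/\gamma$ at $\theta_\star$. Its value there therefore exceeds $\varphi(y_0)$ by at most $\gamma\|\zeta\|^2/2$. Using $\min\Psi\le\Psi(\theta_\star)$, we get

$$e_0\le\mathrm{KL}(\nu\|\pi_{\theta_\star})+\gamma\,\mathbb E\|\zeta\|^2/2\le C_0.$$

Now (13), (14) and convexity give (6).

*Step 4: acceleration.* This is the argument of [2]. Put $z_0:=\theta_0$ and $z_{k+1}:=\theta_k+t_k(\theta_{k+1}-\theta_k)$. For $u=(1-1/t_k)\theta_k+\theta_\star/t_k$,

$$t_k(\vartheta_k-u)=z_k-\theta_\star,\qquad t_k(\theta_{k+1}-u)=z_{k+1}-\theta_\star.$$

Apply (6) conditionally on the past, multiply by $t_k^2$, and use the convexity of $F$:

$$\mathbb E\Big[t_k^2F(\theta_{k+1})+\frac{\|z_{k+1}-\theta_\star\|^2}{2\gamma}\Big]\le\mathbb E\Big[t_k(t_k-1)F(\theta_k)+\frac{\|z_k-\theta_\star\|^2}{2\gamma}\Big]+t_k^2\varepsilon.$$

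We have $t_0=1$ and $t_k(t_k-1)\le t_{k-1}^2$. Summing over $k<K$ and dividing by $t_{K-1}^2$ proves the bound. With the stated parameters, each term of $\varepsilon$ is at most $\delta/(8K)$. ∎

For $\delta\le VR^2$ and up to logarithms, the algorithm uses $\tau\sqrt{VR^2/\delta}$ rounds and $\tau^2dVR^2/\delta^2$ transitions in total. The Monte Carlo cost thus has the same order in $\delta$ as in [1]. In the graphical model of Section 2, with $\alpha\neq1/2$ fixed, the bound on rounds improves by a factor of order at least $\sqrt p$.

The gain cannot be obtained by a sharper analysis of P-FISTA. Take the model (3) with $\Lambda=I/\tau$ and $\nu=\pi_{\theta_\star}$. Every mean $\rho_nS$ is then a known linear combination of exact gradients at past parameters. Consider a deterministic method that reads these means and changes its parameter at most once every $\tau$ rounds. By the lower bound for quadratics [9], it needs order $\tau\sqrt{LR^2/\delta}$ rounds in the worst case. Theorem 1 needs only $\tau+\sqrt{\tau LR^2/\delta}$, up to a logarithm.

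The closest complexity result we know is that of Beznosikov et al. [10]. For $\lambda$-strongly convex problems driven by one parameter-free chain, they obtain an optimization term $\tau\sqrt{L/\lambda}\log(1/\delta)$, with $\tau$ the mixing time, and show that it is optimal for their noise model. Theorem 1 removes $L$ by using the Gibbs structure.

Several ingredients have precedents. The outer loop is an accelerated proximal point scheme [11, 12]. Updating the parameter between transitions goes back at least to Younes [13], and moment feedback on a population of particles also appears in [14]. The inequality $e_n\le\Gamma_n$ is a form of the entropy sandwich used for mean-field Langevin dynamics [15, 16]. The use of mutual information to control adaptivity follows [17].

## 4. A LOWER BOUND FOR FIRST-ORDER METHODS

A *first-order method of width $M$* makes at most $M$ requests in each round. A request consists of a parameter $\theta\in\Theta$ and a population $\rho$, which may be any mixture of $\nu$ and of populations created in earlier rounds. It creates the population $\rho P_\theta$ and returns a vector within $r$ of $\rho P_\theta S$.

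The method is given $g$, $\tau$, $V$ and $\nu S$. Its requests and its output $\hat\theta\in\Theta$ may depend arbitrarily on earlier answers and on a random seed. This allows any step sizes, momentum, gradient smoothing, averaging or restarts. The algorithm (4)–(5) with $m=\infty$ has width one.

**Theorem 2** *Let $N,M\ge1$, $\tau\ge100$ and $\eta,V,R>0$. Let $d$ be large enough, let $\Theta\subset\mathbb R^d$ be the centered ball of diameter $R$, and let $g=0$ on $\Theta$.*

*(i) For every first-order method of width $M$ using $N$ rounds, there exist a problem satisfying A1–A3 and answers of accuracy $r=\eta VR$ such that, with probability at least $1/2$,*

$$F(\hat\theta)\ge\frac{VR^2}{40\,(2+100N/\tau)^2}.$$

*In this problem $L\le V$ and $\nu=\pi_{\theta_\star}$. The kernels are reversible and depend on the round.*

*(ii) If $VR^2$ exceeds a constant depending only on $(N,\tau,\eta)$, the same holds with reversible kernels that do not depend on the round.*

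The proof starts from Nesterov's chain of coordinates [18]. Each link is replaced by a square array, so that the sampler can dissipate entropy for order $\tau$ rounds before it has to disclose the next link.

*Proof. Step 1: the objective.* Set

$$\ell:=\lfloor\tau/100\rfloor,\qquad q:=3\ell,\qquad K:=1+\lceil N/(\ell+1)\rceil\le2+100N/\tau.$$

We first work in dimension $d_0:=Kq$. Parameters have coordinates $\theta_{ki}$ and states have coordinates $x_{kis}$, with $1\le k\le K$ and $1\le i,s\le q$. We call $k$ the block. Let $\bar\theta_k:=q^{-1}\sum_i\theta_{ki}$ and $\bar\theta_0:=0$. Use the model (3) with

$$(A\theta)_{kis}:=\sqrt{\frac V{4q}}\,(\theta_{ki}-\bar\theta_{k-1}),$$

and with $\theta_\star$ the constant vector with entries $R/(2\sqrt{Kq})$. Then $\|\theta_\star\|=R/2$, $\|A\|^2\le V$ and $\nu=\mathcal N(0,I)$. The vector $A\theta_\star$ is constant on block 1 and zero elsewhere.

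If block $K$ of $\theta$ vanishes, the block averages of $\theta-\theta_\star$ go from $0$ to $-R/(2\sqrt{Kq})$ in $K$ increments. The Cauchy–Schwarz inequality then gives

$$F(\theta)\ge\frac V8\cdot\frac qK\cdot\frac{R^2}{4Kq}=\frac{VR^2}{32K^2}.\tag{15}$$

*Step 2: slowly growing subspaces.* Enumerate the pairs $(k,j)$ with $\ell\le j\le2\ell$ in lexicographic order by $n=1,2,\dots$. For the $n$-th pair, define two coordinate subspaces:

- $\mathcal K_n$ is spanned by the parameter blocks before $k$ and the coordinates $(k,i)$ with $i\le j$;
- $\mathcal X_n$ is spanned by the state blocks before $k$ and the coordinates $(k,i,s)$ with $i,s\le j$.

Put $\mathcal K_0=\mathcal X_0=\{0\}$. Both sequences are increasing, and $A^\top\mathcal X_n\subset\mathcal K_n$. Block $K$ vanishes on $\mathcal K_N$.

For $n<N$, let $\mathcal Z_n:=\mathcal X_n+A\mathcal K_n+\mathbb RA\theta_\star$. Decompose vectors as $z=z'+z''$ with $z'\in\mathcal X_{n+1}$ and $z''\perp\mathcal X_{n+1}$. We claim that

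$$\|z''\|^2\le12\ell\,\|z'\|^2\qquad\text{for all }z\in\mathcal Z_n.\tag{16}$$

Suppose first that $j=2\ell$, or that $n=0$, in which case we set $k=0$. Then $z$ is constant on block $k+1$ and zero on later blocks. The space $\mathcal X_{n+1}$ contains all earlier blocks and one ninth of the coordinates of block $k+1$. Hence $\|z''\|^2\le8\|z'\|^2$.

Suppose now that $j<2\ell$. On the coordinates of block $k$ outside $\mathcal X_n$, we have $z_{kis}=\alpha_i$ for some numbers $\alpha_i$, with $\alpha_i=\alpha_{j+1}$ for all $i>j$. On block $k+1$, every entry equals $q^{-1}\sum_{i\le j}(\alpha_{j+1}-\alpha_i)$. Later blocks vanish. The coordinates added in passing from $\mathcal X_n$ to $\mathcal X_{n+1}$ carry the squared norm

$$\Sigma:=\sum_{i\le j}\alpha_i^2+(j+1)\alpha_{j+1}^2\le\|z'\|^2.$$

Block $k$ contributes at most $q\sum_{i\le q}\alpha_i^2\le2q\Sigma$ to $\|z''\|^2$, because $q-j\le2(j+1)$. Block $k+1$ contributes $\big(\sum_{i\le j}(\alpha_{j+1}-\alpha_i)\big)^2\le2q\Sigma$. This proves (16).

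*Step 3: round-dependent kernels.* By (16), there is a linear map $H_n:\mathcal X_{n+1}\to\mathcal X_{n+1}^\perp$ with $\|H_n\|^2\le12\ell$ and $z''=H_nz'$ on $\mathcal Z_n$. Define a symmetric matrix $\Lambda_n$ by

$$\langle z,\Lambda_nz\rangle:=\frac14\Big(\|z'\|^2+\frac{\|z''-H_nz'\|^2}{12\ell}\Big)\qquad\text{for all }z.$$

This form is at most $\frac34\|z\|^2$. It is at least $\|z\|^2/(100\ell)$, since $\|z''\|^2\le2\|z''-H_nz'\|^2+24\ell\|z'\|^2$. On $\mathcal Z_n$ we have $\Lambda_nz=z'/4$. Hence

$$I/\tau\preceq\Lambda_n\preceq\tfrac34I,\qquad\Lambda_n\mathcal Z_n\subset\mathcal X_{n+1}.\tag{17}$$

Number the rounds from $0$. For (i), use in round $n$ the kernel (2) with $\Lambda=\Lambda_n$, $c=c_\theta$ and $\sigma=1$. Lemma 2 gives A3.

Call a sequence of requests *confined* if all the parameters of round $n$ lie in $\mathcal K_n$, for every $n$. If a population has mean $\bar x\in\mathcal X_n$ and $\theta\in\mathcal K_n$, then $\bar x-c_\theta\in\mathcal Z_n$. By (17), the new mean $\bar x-\Lambda_n(\bar x-c_\theta)$ lies in $\mathcal X_{n+1}$. By induction, for confined requests, every population $\rho$ created in round $n$ satisfies

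$$\mathrm{dist}(\rho S,\mathcal K_{n+1})\le\eta VR/2.\tag{18}$$

In this case the distance is in fact zero.

*Step 4: time-homogeneous kernels.* For (ii), the sampler selects its matrix from a noisy reading of its own state. Put $\varrho:=\sqrt VR$ and $\beta:=1/(1+\varrho)$. From a state $x$, proceed as follows.

1. Draw $U=x-c_\theta+\sqrt\varrho\,\xi'$ with $\xi'\sim\mathcal N(0,I)$.
2. Let $\iota$ be the smallest $n<N$ with $\mathrm{dist}(U,\mathcal Z_n)\le4^n\varrho^{3/4}$, or $N-1$ if there is none.
3. Apply (2) with $\Lambda=\Lambda_\iota$, $c=c_\theta+\beta U$ and $\sigma^2=1-\beta$.

Under $\pi_\theta$, the law of $x$ given $U$ is $\mathcal N(c_\theta+\beta U,(1-\beta)I)$. The last move is reversible for this conditional law, so the whole kernel is reversible for $\pi_\theta$.

To check A3, split $\mathrm{KL}(\rho\|\pi_\theta)$ into the relative entropy of $U$ and the conditional relative entropy of $x$ given $U$. The rescaled variable $\sqrt\beta\,U$ is an Ornstein–Uhlenbeck image of $x-c_\theta$ with squared correlation $\beta$. The first part is therefore at most $\beta\,\mathrm{KL}(\rho\|\pi_\theta)$. By data processing, $\mathcal D_\theta(\rho)$ is at least the expected dissipation given $U$. Lemma 2 yields

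$$\mathcal D_\theta(\rho)\ge(1-\beta)\big(1-(1-1/\tau)^2\big)\mathrm{KL}(\rho\|\pi_\theta),$$

which gives A3a) for $\varrho\ge2$. Lemma 2 applied given $U$, followed by Jensen's inequality, gives A3b).

We now prove (18) for large $\varrho$. A transition can be written

$$x'=x-(1-\beta)\Lambda_\iota U+\sqrt\varrho\,\Lambda_\iota\xi'+\sigma(2\Lambda_\iota-\Lambda_\iota^2)^{1/2}\xi.\tag{19}$$

Each population is a mixture of laws of chains that start from $\nu$ and move at most once per round. Follow one such chain under confined requests. Let $\Omega$ be the event that its initial state and all its vectors $\xi,\xi'$ have norm at most $\varrho^{1/6}$. The dimension does not depend on $\varrho$, so $\mathbb P(\Omega)\to1$ as $\varrho\to\infty$.

Take $\varrho\ge4^{12}$. We claim that on $\Omega$, before round $n$,

$$\mathrm{dist}(x,\mathcal X_n)\le\tfrac124^n\varrho^{3/4}.$$

This holds for $n=0$. If it holds for $n$, then $\mathrm{dist}(U,\mathcal Z_n)\le4^n\varrho^{3/4}$, so $\iota\le n$. By (17) and (19),

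$$\mathrm{dist}(x',\mathcal X_{n+1})\le\tfrac124^n\varrho^{3/4}+4^n\varrho^{3/4}+2\varrho^{2/3}\le\tfrac124^{n+1}\varrho^{3/4},$$

which proves the claim.

Since $\|c_\theta\|\le\varrho$, (19) also gives $\mathbb E\|x\|^2=O(\varrho^2)$ over $N$ rounds. The Cauchy–Schwarz inequality on the complement of $\Omega$ then shows that $\mathbb E\,\mathrm{dist}(x',\mathcal X_{n+1})=o(\varrho)$, uniformly over confined requests. As $\|A\|\le\sqrt V$, (18) holds once $\varrho$ exceeds a constant depending only on $(N,\tau,\eta)$.

*Step 5: arbitrary methods.* We use a random rotation, as in [19]. Let $O$ be a uniformly distributed $d\times d_0$ matrix with orthonormal columns. Replace $S$ by $OS$ and $P_\theta$ by $P_{O^\top\theta}$. The assumptions are preserved.

Consider the following reference run. Each parameter $\theta$ requested in round $n$ is replaced by the projection of $O^\top\theta$ on $\mathcal K_n$. The resulting mean of $S$ is projected on $\mathcal K_{n+1}$, multiplied by $O$, and returned.

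In this run, the requests of round $n$ depend on $O$ only through the columns indexed by $\mathcal K_n$. The same is true of the output, with $n=N$. Every other column $O_i$ therefore satisfies $\mathbb E\langle O_i,\theta\rangle^2\le R^2/(d-d_0)$. Given $\epsilon>0$, take $d$ large. By Markov's inequality, with probability at least $1/2$, all of these at most $NM+1$ vectors satisfy

$$\mathrm{dist}(O^\top\theta,\mathcal K_n)\le\epsilon.\tag{20}$$

In both constructions, the mean of $S$ after at most $N$ transitions is a continuous function of the parameters used. Indeed, the joint density of the states and the variables $U$ is pointwise continuous in these parameters, and second moments are bounded. By compactness the continuity is uniform, and the same modulus applies to mixtures.

Choose $\epsilon$ so small that, under (20), the true means and the reference means differ by at most $\eta VR/2$. By (18), all reference answers then have accuracy $r$.

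Let the actual answer be the reference answer whenever the latter has accuracy $r$, and the true mean otherwise. Under (20), the actual run coincides with the reference run. After decreasing $\epsilon$ if necessary, (15) and continuity give $F(\hat\theta)\ge VR^2/(40K^2)$. Averaging over $O$ yields a fixed $O$ for which this has probability at least $1/2$. ∎

The two theorems can now be compared. Put $\kappa:=VR^2/\delta$. The relative accuracy $r/(VR)$ required by Theorem 1 depends only on $\tau$ and $\kappa$, and Theorem 2 applies at that accuracy. The hard problems have $C_0=16VR^2$. Consider therefore the problems satisfying A1–A3 with $C_0=O(VR^2)$, for $\tau\ge100$ and $\kappa$ above an absolute constant. In high dimension, the optimal number of rounds $N_\star$ for first-order methods satisfies

$$c\,\tau\sqrt\kappa\ \le\ N_\star\ \le\ C\,\tau\sqrt\kappa\,\log\kappa.$$

For time-homogeneous samplers, the lower bound is asserted when $VR^2$ is large enough at the given $\tau$ and $\kappa$. Since the hard problems also have $L\le V$, the product $\tau\sqrt{LR^2/\delta}$ cannot be improved in this model if only $\tau$ and $L$ are known. This is so even when the chains start in equilibrium at the solution.

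The results have three limits. A logarithmic gap remains between the bounds. The lower bound uses unbounded Gaussian statistics, and does not cover methods that exploit individual draws or compute with the transition probabilities. Finally, Theorem 1 relies on $f$ being a log-partition function, so it does not apply to the latent variable models also considered in [1].
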